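\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\tG}{\widetilde G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Ap}[1]{(\mathrm A_{#1})}
\newcommand{\Hp}{(\mathrm H_p)}
\newcommand{\Sp}[1]{(\mathrm S_{#1})}
\newcommand{\St}[1]{(\mathrm S^{#1})}

\begin{document}

\title{Martingale inequalities at a random horizon: a Muckenhoupt characterization, with an application to mean-variance portfolio selection}
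\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines at which random times $\tau$, not assumed to be stopping times, the classical martingale inequalities remain true. Let $A$ be the dual optional projection of $\one_{[\tau,\infty)}$, and let $1<p<\infty$. In a Brownian filtration, Doob's $L^p$ inequality holds at $\tau$ if and only if the tails $A_\infty-A_\sigma$ satisfy Muckenhoupt's condition $\Ap p$ uniformly over stopping times $\sigma$. The Burkholder--Davis--Gundy inequalities hold if and only if the tails satisfy $\Ap\infty$. The worst Doob constant for characteristic $K$ has logarithm of exact order $K^{1/(p-1)}$. In every filtration that supports a Brownian motion, with jumps allowed, we characterize the inequalities of Doob and Burkholder by a Muckenhoupt condition on the hazard clock. As an application, we give an explicit condition on a bounded exit time under which quadratic portfolio problems are uniquely solvable in a nondegenerate non-Markovian regime-switching market with bounded coefficients. The condition is also necessary if a switch can raise the survival probability by at most a bounded factor, and in particular if there is only one regime.

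\bigskip\noindent
{\bf Key words:} Random time, Doob's inequality, Burkholder--Davis--Gundy inequalities, Muckenhoupt condition, mean-variance portfolio selection

\bigskip\noindent
{\bf MSC(2020):} 60G44, 60G40, 91G10, 93E20
\end{abstract}

\section{Introduction}

In mean-variance portfolio selection, risk is measured by the wealth at the exit time alone. An efficient portfolio can be found by projection when this single random variable controls the whole strategy. For a fixed horizon the control comes from Doob's inequality and It\^o's isometry, and at a random time that is not a stopping time both may fail. Chen, Liu and Wu \cite{CLW}, following Yu \cite{Yu} and Lv, Wu and Yu \cite{LWY}, solved the problem in a non-Markovian regime-switching market under three assumptions on the conditional distribution function of the exit time: its compensator has a bounded density, its martingale part has bounded quadratic variation, and it stays away from one. Kharroubi, Lim and Ngoupeyou \cite{KLN} treated hedging under immersion. For general prices, Delbaen et al.\ \cite{DMSSS} and Choulli, Krawczyk and Stricker \cite{CKS} related solvability to reverse H\"older inequalities for a pricing density, and \v Cern\'y and Czichowsky \cite{CC} related it to the law of one price. To use such a criterion at a random horizon, one must still find a suitable density or the value process of the stopped market.

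The question underneath is older: at which random times do the martingale inequalities hold? Yor \cite{Yor} and Barlow, Jacka and Yor \cite{BJY} proved modified inequalities that are valid at every random time. Nikeghbali \cite{Nik} asked when the unmodified Burkholder--Davis--Gundy (BDG) inequalities hold. He showed that they hold at the pseudo-stopping times of \cite{NY}, and that in a continuous filtration they fail at ends of predictable sets that avoid stopping times. The times in between were left undecided. The later treatments of Siorpaes \cite{Sio} and Balsubramani \cite[Appendix E.2]{Bal} again take pseudo-stopping times as the class where the unmodified inequalities hold. For a change of measure, in contrast, the answer is known to be Muckenhoupt's condition \cite{Muc}. See Izumisawa and Kazamaki \cite{IK} and Kazamaki \cite{Kaz}, and for martingales with jumps Thiele, Treil and Volberg \cite{TTV}, Lacey \cite{Lac}, and Domelevo and Petermichl \cite{DP}.

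In this paper we give the corresponding answer for random times. Let $A$ be the dual optional projection of $\one_{[\tau,\infty)}$ and let $1<p<\infty$. In a Brownian filtration we prove that $\E\sup_{t\le\tau}|M_t|^p\le C\,\E|M_\tau|^p$ holds for all bounded martingales if and only if
\begin{equation}\label{intro}
\E[A_\infty-A_\sigma\mid\F_\sigma]\;\E\big[(A_\infty-A_\sigma)^{-1/(p-1)}\mid\F_\sigma\big]^{p-1}\le K
\end{equation}
for some $K$ and all stopping times $\sigma$, wherever the first factor is positive (Theorem \ref{T2}). In the same filtration, the BDG inequalities hold at $\tau$ if and only if \eqref{intro} holds for some $p$ (Theorem \ref{T3}). This answers the question of \cite{Nik}. Pseudo-stopping times satisfy \eqref{intro} with $K=1$.

Two features have no counterpart for weights. First, the constant $C$ can be as large as $\exp(cK^{1/(p-1)})$, and this is the exact order, whereas for weights it is polynomial in $K$ \cite{Buc}. Second, \eqref{intro} is in general not sufficient when martingales jump. We find the condition that replaces it in every filtration supporting a Brownian motion (Theorem \ref{T1}). We then return to the market of \cite{CLW} and replace its three assumptions by one inequality of the form \eqref{intro}. This inequality is also necessary if the survival probability can jump upwards by at most a bounded factor (Theorem \ref{T4}).

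The main difficulty is that $\tau$ does not define one weight. Its mass is spread over time, and the tails in \eqref{intro} look into the future. We cut time into intervals that carry a fixed amount of hazard, and on each of them the survival probability acts as an ordinary weight. The intervals are then glued together, using the fact that only a geometric number of them precede $\tau$. To reach these local weights from \eqref{intro}, we use a pigeonhole argument over the dyadic levels of the survival probability. This step produces the exponential constant.

Section 2 states the conditions and describes the market. Section 3 treats general filtrations. Section 4 proves the Muckenhoupt characterization and its sharpness. Section 5 is devoted to the BDG inequalities and Section 6 to the efficient frontier. Section 7 concludes.

\section{Problem Formulation}

Let $(\Omega,\mathcal A,\mathbb F,\PP)$, with $\mathbb F=(\F_t)_{t\ge0}$, satisfy the usual conditions. Martingales and stopping times refer to $\mathbb F$ unless we say otherwise. We write $X_t^*=\sup_{v\le t}|X_v|$, and the bracket $[M]$ includes $M_0^2$. For $1<p<\infty$ we always put
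\[
s=1/(p-1).
\]
The symbol $c_p$ denotes constants that depend on $p$ only.

A \emph{random time} is an $\mathcal A$-measurable variable $\tau$ with values in $(0,\infty)$. Its dual optional projection is the adapted increasing process $A$, with $A_0=0$, such that $\E X_\tau=\E\int X\dd A$ for all optional $X\ge0$. For a stopping time $\sigma$ put
\[
w_\sigma=A_\infty-A_\sigma,\qquad
G_\sigma=\E[w_\sigma\mid\F_\sigma]=\PP(\tau>\sigma\mid\F_\sigma),\qquad
\tG_\sigma=G_\sigma+\Delta A_\sigma=\PP(\tau\ge\sigma\mid\F_\sigma),
\]
with $G_\infty=\tG_\infty=0$. The following facts are standard; see \cite{Jeu}.
\begin{itemize}
\item $m=G+A$ is a martingale, and $\tG=G_-+\Delta m$.
\item $G$ is a c\`adl\`ag supermartingale that tends to $0$. Before $G$ reaches $0$ it is locally bounded away from $0$. From then on $G$ and $A$ are constant.
\item If $\sigma\le\rho$, then $\E[\tG_\rho\mid\F_\sigma]$ is at most $\tG_\sigma$, and at most $G_\sigma$ on $\{\sigma<\rho\}$.
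\end{itemize}

The \emph{hazard measure} is $\Gamma(\mathrm dt)=\mathrm dA_t/\tG_t$. It satisfies $\Gamma\{t\}\le1$ and $G_t=\tG_t(1-\Gamma\{t\})$. For integers $k\ge0$,
\begin{equation}\label{moments}
\E\Big[\int_{(\sigma,\infty)}\Gamma(\sigma,t]^k\dd A_t\Bigm|\F_\sigma\Big]\le k!\,G_\sigma .
\end{equation}
This follows by induction from $\Gamma(\sigma,t]^k\le k\int_{(\sigma,t]}\Gamma(\sigma,v]^{k-1}\Gamma(\mathrm dv)$ and Fubini's theorem, because the optional projection of $A_\infty-A_{v-}$ is $\tG_v$. In particular $\Gamma(0,t]<\infty$ for $\mathrm dA$-almost every $t$. The \emph{hazard clock} started at $\sigma$ is
\[
\sigma_u=\inf\{t>\sigma:\Gamma(\sigma,t]\ge u\},\qquad u>0 .
\]
We have $\sigma_u>\sigma$ on $\{\sigma<\infty\}$, and a change of variables gives
\begin{equation}\label{clock}
\int_{(\sigma,\infty)}X\dd A=\int_0^\infty X_{\sigma_u}\tG_{\sigma_u}\dd u,\qquad X\ge0 .
\end{equation}

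\begin{definition}
Each inequality below is required on $\{G_\sigma>0\}$, for every stopping time $\sigma$. The constants $K,C\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$ must not depend on $\sigma$.
\begin{align*}
\Ap p\quad& G_\sigma\,\E[w_\sigma^{-s}\mid\F_\sigma]^{p-1}\le K;\\
\Ap\infty\quad& \PP(w_\sigma\ge\varepsilon G_\sigma\mid\F_\sigma)\ge\varepsilon;\\
\Hp\quad& G_\sigma\,\E[\tG_{\sigma_\delta}^{-s}\mid\F_\sigma]^{p-1}\le K;\\
\Sp p\quad& G_\sigma|M_\sigma|^p\le C\,\E\Big[\int_{(\sigma,\infty)}|M|^p\dd A\Bigm|\F_\sigma\Big]\quad\text{for all bounded martingales }M.
\end{align*}
The least $K$ in $\Ap p$ is the \emph{characteristic} $[\tau]_p$. The \emph{Doob constant} $D_p(\tau)$ is the least $D\le\infty$ such that $\E(M_\tau^*)^p\le D\,\E|M_\tau|^p$ for all bounded martingales.
\end{definition}

\begin{remark}
A pseudo-stopping time has $A_\infty=1$ by \cite{NY}. Hence $w_\sigma=G_\sigma$ and $[\tau]_p=1$. This covers finite stopping times, times independent of $\F_\infty$, and Cox times.
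\end{remark}

The following market, which is that of \cite{CLW}, is used only in Section 6.

\begin{assumption}\label{market}
$\mathbb F$ is the augmented filtration of a $d$-dimensional Brownian motion $W$ and an independent homogeneous Markov chain $\alpha$ with finitely many states. The exit time satisfies $\tau\le T$ for a constant $T$. The interest rate $r$, the excess return vector $B$ and the $d\times d$ volatility matrix $\Sigma$ are bounded and predictable, and $\Sigma\Sigma^{\rm T}$ is uniformly positive definite.
\end{assumption}

A predictable portfolio $\pi$ generates the wealth
\[
\mathrm dx_t=(r_tx_t+B_t^{\rm T}\pi_t)\dd t+\pi_t^{\rm T}\Sigma_t\dd W_t .
\]
If $\E\int_0^\tau|\pi|^2\dd t=\E\int_0^TG|\pi|^2\dd t$ is finite, then $x$ is defined up to each time $\zeta_k=\inf\{t:G_t\le1/k\}$. Since $\PP(\tau>\zeta_k)\le1/k$, it is defined on $[0,\tau]$.

\begin{definition}
A portfolio is \emph{admissible} if $\E[\int_0^\tau|\pi|^2\dd t+(x_\tau^*)^2]<\infty$. Portfolios that agree almost everywhere on $[0,\tau]$ are identified. Given $x_0$ and $z$, an admissible portfolio is \emph{efficient} if it minimizes $\operatorname{Var}x_\tau$ subject to $\E x_\tau=z$.
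\end{definition}

\section{The Inequalities of Doob and Burkholder}

In this section martingales may jump, and nothing is assumed about $\tau$.

\begin{theorem}\label{T1}
Let $1<p<\infty$, and consider the following statements.
\begin{enumerate}
\item[\rm(i)] $\Hp$ holds.
\item[\rm(ii)] $\Sp p$ holds.
\item[\rm(iii)] $D_p(\tau)<\infty$.
\item[\rm(iv)] For some $C$ and all bounded martingales, $C^{-1}\E[M]_\tau^{p/2}\le\E|M_\tau|^p\le C\,\E[M]_\tau^{p/2}$.
\end{enumerate}
In every filtration, {\rm(i)} and {\rm(ii)} are equivalent and imply {\rm(iii)} and {\rm(iv)}, with $D_p(\tau)\le(K/\delta)^{c_p}$. If there is an $\mathbb F$-Brownian motion, then all four statements are equivalent, and $\Sp p$ holds with constant $D_p(\tau)$.
\end{theorem}

We prepare the proof with three lemmas.

\begin{lemma}\label{L1}
Condition $\Hp$ with constants $(\delta,K)$ implies $\Sp p$ and $\Ap p$, both with constant $K/\delta$. Condition $\Sp p$ with constant $C$ implies $\Hp$ with constants $(\frac12,Ce^C)$.
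\end{lemma}

\begin{proof}
Assume $\Hp$ and work on $\{G_\sigma>0\}$. If $\sigma\le\rho\le\sigma_\delta$, then $\tG_\rho\ge\E[\tG_{\sigma_\delta}\mid\F_\rho]$, and Jensen's inequality gives
\begin{equation}\label{earlier}
\E[\tG_\rho^{-s}\mid\F_\sigma]\le(K/G_\sigma)^s .
\end{equation}
For $u\le\delta$, apply H\"older's inequality to $M_\sigma=\E[M_{\sigma_u}\mid\F_\sigma]$. We get
\[
G_\sigma|M_\sigma|^p\le K\,\E\big[|M_{\sigma_u}|^p\tG_{\sigma_u}\mid\F_\sigma\big].
\]
Integration over $u\in(0,\delta]$ and \eqref{clock} yield $\Sp p$. By \eqref{clock} and convexity, $w_\sigma^{-s}\le\delta^{-s-1}\int_0^\delta\tG_{\sigma_u}^{-s}\dd u$. With \eqref{earlier}, this yields $\Ap p$.

Now assume $\Sp p$. Put $\rho=\sigma_{1/2}$, let $\Lambda\in\F_\sigma$, and let $M$ be a bounded martingale stopped at $\rho$. Define
\[
\varphi(u)=\E\big[\one_\Lambda|M_{\sigma_u}|^p\tG_{\sigma_u}\big],\qquad
\Phi(u)=\int_u^{1/2}\varphi(v)\dd v+\varphi(\tfrac12).
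\]
On $\{\sigma_u<\rho\}$ we have $\Gamma\{\sigma_u\}<\frac12$, so $\tG_{\sigma_u}\le2G_{\sigma_u}$. On this event $\Sp p$ therefore gives
\[
|M_{\sigma_u}|^p\tG_{\sigma_u}\le2C\,\E\Big[\int_{(\sigma_u,\rho)}|M|^p\dd A+|M_\rho|^p\tG_\rho\Bigm|\F_{\sigma_u}\Big].
\]
On $\{\sigma_u=\rho\}$ the same inequality is trivial. Hence $\varphi\le2C\Phi$ on $(0,\frac12]$ by \eqref{clock}, and Gronwall's lemma gives $\Phi(0)\le e^C\varphi(\frac12)$. Condition $\Sp p$ at $\sigma$ bounds $\E[\one_\Lambda G_\sigma|M_\sigma|^p]$ by $C\Phi(0)$. Thus
\[
G_\sigma|M_\sigma|^p\le Ce^C\,\E\big[|M_\rho|^p\tG_\rho\mid\F_\sigma\big].
\]
Choose $M_\rho=\tG_\rho^{-s}\wedge n$. Then $M_\rho^p\tG_\rho\le M_\rho$, so $G_\sigma M_\sigma^{p-1}\le Ce^C$. Let $n\to\infty$.
\end{proof}

The next lemma is the only result on weights that we import.

\begin{lemma}[Domelevo and Petermichl {\cite[Theorem 3]{DP}}; in discrete time, Lacey \cite{Lac}]\label{LDP}
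Let $v>0$ be integrable and $\F_\infty$-measurable, with $\E[v\mid\F_\rho]\,\E[v^{-s}\mid\F_\rho]^{p-1}\le K$ for all stopping times $\rho$. Let $X,Y$ be uniformly integrable c\`adl\`ag martingales such that $[X]-[Y]$ is nonnegative and nondecreasing. Then
\[
\E[v(Y_\infty^*)^p]\le c_pK^{p\max(1,s)}\,\E[v|X_\infty|^p].
\]
\end{lemma}

\begin{lemma}\label{L2}
Assume $\Hp$ with constants $(\delta,K)$. Let $M$ be a bounded martingale and let $N_t=\int_{(0,t]}H\dd M$, where $H$ is predictable and $|H|\le1$. Then $\E(N_\tau^*)^p\le(K/\delta)^{c_p}\,\E|M_\tau|^p$.
\end{lemma}

\begin{proof}
Fix $u\in(0,\delta]$. Put $T_0=0$ and, for $n\ge1$,
\begin{gather*}
T_n=\inf\{t:\Gamma(0,t]\ge u+(n-1)\delta\},\qquad v_n=\tG_{T_n},\\
\Omega_n=\{T_{n-1}<T_n,\ G_{T_{n-1}}>0\}\in\F_{T_{n-1}},\qquad
\xi_n(t)=\one_{\Omega_n}(N^{T_n}-N^{T_{n-1}})_t^* .
\end{gather*}
Since $\Gamma(0,\tau]<\infty$, there is a finite random index $\nu$ with $T_{\nu-1}<\tau\le T_\nu$. Outside $\Omega_n$ the interval $(T_{n-1},T_n]$ almost surely misses $(0,\tau]$. Hence $N_\tau^*\le\sum_{n\le\nu}\xi_n(\tau)$.

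\emph{Step 1: one interval.} Let $\sigma$ be a stopping time. On $\{T_{n-1}\le\sigma<T_n,\ G_\sigma>0\}$ we have $T_n\le\sigma_\delta$. There \eqref{earlier} and Jensen's inequality give
\begin{equation}\label{block}
\E[v_n^{-s}\mid\F_\sigma]^{p-1}\le K/G_\sigma,\qquad G_\sigma/K\le\E[v_n\mid\F_\sigma]\le G_\sigma .
\end{equation}
The case $\sigma=T_{n-1}$ shows that $v_n>0$ on $\Omega_n$. So on $\Omega_n$ we have $T_n<\infty$, and $G>0$ before $T_n$. Thus $v_n$ satisfies the hypothesis of Lemma \ref{LDP} under $\PP(\cdot\mid\Omega_n)$, in the filtration $(\F_{T_{n-1}+t})_{t\ge0}$. Applying that lemma to the shifted martingales $M^{T_n}$ and $N^{T_n}-N^{T_{n-1}}$, we obtain
\[
\E[v_n\xi_n(\infty)^p]\le c_pK^{c_p}\,\E[v_n|M_{T_n}|^p].
\]
For $T_{n-1}<t<T_n$ we have $\Gamma\{t\}\le\frac12$. Hence \eqref{block} implies $\tG_t\le2K\,\E[v_n\mid\F_t]$ on $\Omega_n$ for all $t\in(T_{n-1},T_n]$, the right endpoint being trivial. By optional projection,
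\begin{equation}\label{oneblock}
\E\xi_n(\tau)^p=\E\int\tG\dd\xi_n^p\le2K\,\E[v_n\xi_n(\infty)^p]\le c_pK^{c_p}\,\E\big[\tG_{T_n}|M_{T_n}|^p\big].
\end{equation}

\emph{Step 2: gluing.} H\"older's inequality gives $(N_\tau^*)^p\le c_p\sum_{n\le\nu}(\nu-n+1)^p\xi_n(\tau)^p$. Consider the event $\{n<\nu\}=\{\tau>T_n\}$. There $\xi_n(\tau)$ equals the $\F_{T_n}$-measurable variable $\xi_n(T_n)$. Also $\Gamma(0,\tau]\ge u+(\nu-2)\delta$ and $\Gamma(0,T_n]\le u+(n-1)\delta+1$, so
\[
\nu-n+1\le\big(2+\Gamma(T_n,\tau]\big)/\delta .
\]
Now \eqref{moments} at $T_n$, followed by \eqref{oneblock}, gives
\[
\E(N_\tau^*)^p\le c_p\delta^{-p}\sum_n\E\xi_n(\tau)^p\le c_p\delta^{-p}K^{c_p}\sum_n\E\big[\tG_{T_n}|M_{T_n}|^p\big].
\]
By \eqref{clock}, the integral of the last sum over $u\in(0,\delta]$ is $\E|M_\tau|^p$. Since $K/\delta\ge2$, all constants can be absorbed in a power of $K/\delta$.
\end{proof}

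\begin{proof}[Proof of Theorem \ref{T1}]
Lemma \ref{L1} shows that (i) and (ii) are equivalent. Assume that they hold. Since $G_0=1$, we have $\E|M_0|^p\le(K/\delta)\E|M_\tau|^p$. Together with Lemma \ref{L2} for $H=1$, this gives (iii) with the stated bound.

For (iv), take a partition $0=t_0<\dots<t_k=\infty$ and signs $e_0,\dots,e_k$. Put $M^e=e_0M_0+\sum_{i\ge1}e_i(M^{t_i}-M^{t_{i-1}})$. The map $M\mapsto M^e$ is an involution on bounded martingales. By Lemma \ref{L2} and the bound on $M_0$, the quantities $\E|M^e_\tau|^p$ and $\E|M_\tau|^p$ are therefore comparable, uniformly in the partition and the signs. Average over the signs. By Khintchine's inequality, $\E|M_\tau|^p$ is comparable to $\E Q_\tau^{p/2}$, where
\[
Q=M_0^2+\sum_{i\ge1}(M^{t_i}-M^{t_{i-1}})^2 .
\]
As the partition becomes dense in $[0,\infty)$, $Q\to[M]$ uniformly on compacts in probability. So $Q_\tau\to[M]_\tau$ in probability. For every $q\ge2$, Khintchine's inequality and the ordinary BDG inequalities bound $\E Q_\tau^{q/2}$ by $c_q\|M\|_\infty^q$. Hence the moments converge, and (iv) follows.

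Finally, let $W$ be a Brownian motion and assume (iii) or (iv). Then
\begin{equation}\label{stopineq}
\E|M_{\rho\wedge\tau}|^p\le C\,\E|M_\tau|^p
\end{equation}
for all bounded martingales $M$ and stopping times $\rho$, with $C=D_p(\tau)$ in case (iii). We localize this inequality by means of a random sign. Fix $M$, $\sigma$ and an $\F_\sigma$-measurable event $\Lambda\subset\{\sigma<\infty\}$. Put $\rho=\inf\{t\ge\sigma:|W_t-W_\sigma|=\varepsilon\}$ and
\begin{equation}\label{sign}
\eta=(W^\rho-W^\sigma)/\varepsilon,\qquad M'=\one_\Lambda\big(M_\sigma\eta+\eta_\rho(M-M^\rho)\big).
\end{equation}
The martingale $M'$ vanishes on $[0,\sigma]$ and is bounded by $3\|M\|_\infty$. As $\varepsilon\downarrow0$ we have $\rho\downarrow\sigma$. Therefore
\[
|M'_{\rho\wedge\tau}|\to\one_{\Lambda\cap\{\tau>\sigma\}}|M_\sigma|,\qquad |M'_\tau|\to\one_{\Lambda\cap\{\tau>\sigma\}}|M_\tau| .
\]
Apply \eqref{stopineq} to $M'$ and pass to the limit. The result is $\Sp p$ with the same constant.
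\end{proof}

\section{The Muckenhoupt Condition}

When $m$ is continuous, the hazard clock can be removed from the criterion.

\begin{theorem}\label{T2}
Let $1<p<\infty$.
\begin{enumerate}
\item[\rm(a)] Suppose that $m$ is continuous. Then $\Ap p$, $\Hp$ and $\Sp p$ are equivalent, and $\Ap\infty$ holds if and only if $\Ap q$ holds for some $1<q<\infty$. Moreover,
\[
D_p(\tau)\le\exp\big(c_p[\tau]_p^{1/(p-1)}\big).
\]
In a Brownian filtration, each of the statements {\rm(iii)} and {\rm(iv)} of Theorem \ref{T1} is equivalent to $\Ap p$.
\item[\rm(b)] For every sufficiently large $K$ there is a random time $\tau$, on a space with a Brownian filtration, such that $[\tau]_p\le K$ and $D_p(\tau)\ge\exp(K^{1/(p-1)}/c_p)$.
\end{enumerate}
\end{theorem}

The proof uses an iteration lemma. Note that $\tG=G_-$ when $m$ is continuous.

\begin{lemma}\label{L3}
Let $m$ be continuous, let $\delta,\eta\in(0,\frac12]$ and let $\vartheta<1$. Suppose that for every stopping time $\sigma$ there is a stopping time $R=R(\sigma)\ge\sigma$ such that, on $\{G_\sigma>0\}$,
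\begin{equation}\label{contract}
G\ge\eta G_\sigma\ \text{ on }[\sigma,R),\qquad
\E\big[(G_\sigma/G_R)^s\one_{\{R<\sigma_\delta\}}\mid\F_\sigma\big]\le\vartheta .
\end{equation}
Then $\Hp$ holds with constants $\delta$ and $\eta^{-1}(1-\vartheta)^{1-p}$.
\end{lemma}

\begin{proof}
Work on $\{G_\sigma>0\}$. Put $\rho=\sigma_\delta$, $R_0=\sigma$ and $R_{j+1}=R(R_j)$. Since $\rho\le(R_j)_\delta$, induction gives
\[
\E\big[(G_\sigma/G_{R_j})^s\one_{\{R_j<\rho\}}\mid\F_\sigma\big]\le\vartheta^j .
\]
As $G$ is bounded, it follows that almost surely $R_j<\rho\le R_{j+1}$ for some $j$. On that event $G\ge\eta G_{R_j}>0$ on $[R_j,\rho)$. Since $G_t\to0$, we get $\rho<\infty$ and $\tG_\rho=G_{\rho-}\ge\eta G_{R_j}$. Summation over $j$ gives $\E[(G_\sigma/\tG_\rho)^s\mid\F_\sigma]\le\eta^{-s}/(1-\vartheta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
In Steps 1 and 2 we fix $\sigma$, work on $\{G_\sigma>0\}$, and write $\PP_\sigma=\PP(\cdot\mid\F_\sigma)$.

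\emph{Step 1: $\Ap p$ implies $\Hp$.} Let $K=[\tau]_p$, and put
\[
b=\frac{2\cdot3^s}{1-2^{-s}},\qquad n=\lceil2^{s+2}bK^s\rceil,\qquad\delta=2^{-n-1}.
\]
For $1\le k\le n$ define
\[
S_k=\inf\{t\ge\sigma:G_t\le2^{-k}G_\sigma\},\qquad U=\inf\{t\ge\sigma:G_t\ge2G_\sigma\},\qquad E_k=\{S_k<U\wedge\sigma_\delta\}.
\]
On $E_k$ we have
\[
A_{S_k}-A_\sigma=\int_{(\sigma,S_k]}G_-\dd\Gamma\le2\delta G_\sigma\le2^{-k}G_\sigma .
\]
By Markov's inequality, $w_{S_k}\le2^{1-k}G_\sigma$ with probability at least $\frac12$ given $\F_{S_k}$. Hence $\PP_\sigma(E_k)\le2\,\PP_\sigma(2^k\le3G_\sigma/w_\sigma)$. Summing a geometric series, we find
\[
\sum_{k=1}^n2^{ks}\,\PP_\sigma(E_k)\le b\,\E[(G_\sigma/w_\sigma)^s\mid\F_\sigma]\le bK^s .
\]
So there is an $\F_\sigma$-measurable index $k\le n$ with $2^{ks}\PP_\sigma(E_k)\le2^{-s-2}$. Put $R=S_k\wedge U$ for this index.

On $E_k$ we have $G_R=G_{R-}(1-\Gamma\{R\})\ge2^{-k-1}G_\sigma$. Thus $E_k$ contributes at most $\frac14$ to the expectation in \eqref{contract}. On the rest of $\{R<\sigma_\delta\}$ we have $R=U<\infty$ and $G_R\ge G_\sigma$. This part contributes at most $\PP_\sigma(U<\infty)\le\frac12$. Lemma \ref{L3} applies with $\eta=2^{-n}$ and $\vartheta=\frac34$. It gives $\Hp$ with constants $(2^{-n-1},4^{p-1}2^n)$. Since $n\le c_pK^s$, Lemma \ref{L1} and Theorem \ref{T1} now give every claim in (a) that does not involve $\Ap\infty$.

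\emph{Step 2: the condition $\Ap\infty$.} Each $\Ap q$ implies $\Ap\infty$ by Markov's inequality. Conversely, assume $\Ap\infty$. Put $\delta=\eta=\varepsilon^2/8$ and
\[
S=\inf\{t\ge\sigma:G_t\le\eta G_\sigma\},\qquad U=\inf\{t\ge\sigma:G_t\ge4G_\sigma/\varepsilon\},\qquad R=S\wedge U .
\]
Then $\PP_\sigma(U<\infty)\le\varepsilon/4$. On $\{S<U\wedge\sigma_\delta\}$ we have $A_S-A_\sigma\le\varepsilon G_\sigma/2$. There $w_\sigma\ge\varepsilon G_\sigma$ forces $w_S\ge\varepsilon G_\sigma/2$, which has probability at most $2\eta/\varepsilon=\varepsilon/4$ given $\F_S$. Hence $\PP_\sigma(R<\sigma_\delta,\ w_\sigma\ge\varepsilon G_\sigma)\le\varepsilon/2$, and $\Ap\infty$ gives $\PP_\sigma(R<\sigma_\delta)\le1-\varepsilon/2$.

On $\{R<\sigma_\delta\}$ we have $G_R\ge\eta G_\sigma/2$. The expectation in \eqref{contract} is therefore at most $(2/\eta)^s(1-\varepsilon/2)$. This is less than $1$ when $s$ is small, that is, when $p$ is large. Lemmas \ref{L3} and \ref{L1} complete the proof of (a).

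\emph{Step 3: sharpness.} Fix an integer $n\ge2$, and put $h=n^{-p}$ and $\beta=2^{-s}$. Choose $z$ with $\PP(W_1\le z)=\beta$. Let $k_*$ be the least $k\ge0$ with $W_{k+2}-W_{k+1}>z$, so that $\PP(k_*=k)=(1-\beta)\beta^k$. Using an independent uniform variable, define $\tau$ by
\[
\PP(\tau=k+2\mid\F_\infty)=2^{-k-2}\big(h\one_{\{k<k_*\}}+\one_{\{k=k_*\}}\big),\qquad k\ge0,
\]
and put the remaining mass, which is at least $\frac14$, at time $1$. The displayed variable is $\F_{k+2}$-measurable, so it equals $\Delta A_{k+2}$.

On $\{\sigma<1\}$ we have $w_\sigma\ge\frac14$. Suppose that $k+1\le\sigma<k+2$ and $G_\sigma>0$. Then $k_*\ge k$ and
\[
\max(h,2^{k-k_*})\le2^{k+2}w_\sigma\le3,\qquad\PP(k_*-k=j\mid\F_\sigma)\le\beta^{j-1}.
\]
Consequently
\begin{equation}\label{logn}
[\tau]_p^s\le4^s+3^s\sum_{j\ge0}\beta^{j-1}\min(h^{-s},2^{js})\le c_p\log n .
\end{equation}

Now let $M$ be the martingale with $M_\infty=\beta^{-k_*}\one_{\{k_*<n\}}/(n(1-\beta))$. Then $M_1=1$. We have $M_{k+2}=M_\infty$ on $\{k_*=k\}$, and $0\le M_{k+2}\le\beta^{-k-1}\one_{\{k<n\}}$ on $\{k_*>k\}$. Since $\beta^{1-p}=2$,
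\[
\E\int_{(1,\infty)}M^p\dd A\le n\Big(\frac h2+\frac{(1-\beta)^{1-p}}{4n^p}\Big)\le c_pn^{1-p}.
\]
On the other hand $G_1\ge(1-\beta)/4$. By Theorem \ref{T1}, $\Sp p$ holds at $\sigma=1$ with constant $D_p(\tau)$. Hence $D_p(\tau)\ge n^{p-1}/c_p$. To obtain (b), take the largest $n$ for which the right side of \eqref{logn} is at most $K^s$.
\end{proof}

\begin{remark}\label{general}
The proof that $\Ap p$, $\Hp$ and $\Sp p$ are equivalent consists of \eqref{moments}, \eqref{clock}, Lemmas \ref{L1} and \ref{L3}, and Step 1. It refers to $A$ and never to $\tau$. It therefore applies to any integrable adapted increasing process $A$ whose potential $G$ is bounded and for which $G+A$ is continuous.
\end{remark}

\begin{remark}
Continuity of $m$ cannot be dropped. Let $\mathbb F$ be generated by a Brownian motion and an independent two-state chain with unit rates, and let $J$ be the first switch after time $1$. Given $\F_\infty$, let $\tau$ have density $\frac12$ on $(1,J\wedge2)$ and equal $1$ otherwise. On $\{\sigma<1\}$ we have $w_\sigma\ge\frac12$. On $\{1\le\sigma<J\wedge2\}$ we have $(G_\sigma/w_\sigma)^s\le1+(J-\sigma)^{-s}$. So $\Ap p$ holds for every $p>2$. But $\Gamma(1,\infty)$ is arbitrarily small when $J$ is close to $1$. For $\sigma=1$ and any $\delta$, it follows that $\tG_{\sigma_\delta}=0$ with positive probability. By Theorem \ref{T1}, Doob's inequality fails at $\tau$ for every $p$.
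\end{remark}

\section{The Burkholder--Davis--Gundy Inequalities}

As in \cite{Nik}, we consider the inequalities
\begin{equation}\label{BDG}
C^{-1}\,\E\br M_\tau^{p/2}\le\E(M_\tau^*)^p\le C\,\E\br M_\tau^{p/2}
\end{equation}
for all continuous local martingales with $M_0=0$. In this section $p$ is any positive number, and $C$ may depend on $p$ and $\tau$.

Let $\mathbb G$ be the progressive enlargement of $\mathbb F$ by $\tau$, and let $m^c$ be the continuous martingale part of $m$. We use the Jeulin--Yor formula \cite{Jeu}: almost surely $G_->0$ on $(0,\tau]$, and for every continuous local martingale $M$ the process
\begin{equation}\label{JY}
\widehat M=M^\tau-\int_0^{\cdot\wedge\tau}\frac{\mathrm d\br{M,m^c}}{G_-}
\end{equation}
is a $\mathbb G$-local martingale with bracket $\br M^\tau$. Put
\[
V(\sigma,t]=\int_\sigma^t\one_{\{G_->0\}}\,G_-^{-2}\dd\br{m^c}.
\]
This is a continuous function of $t$ with values in $[0,\infty]$. Given $\sigma$ and $\Lambda\in\F_\sigma$, we write $\PP_\Lambda$ and $\E_\Lambda$ for conditioning on $\Lambda\cap\{\tau>\sigma\}$, whenever this event has positive probability. A $\mathbb G$-local martingale that vanishes on $[0,\sigma]$ remains one under $\PP_\Lambda$.

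\begin{theorem}\label{T3}
In every filtration the following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] Both inequalities in \eqref{BDG} hold for every $p>0$.
\item[\rm(ii)] One of the two inequalities holds for one $p>0$.
\item[\rm(iii)] There are $a,c>0$ such that $\PP_\Lambda(V(\sigma,\tau]<a)\ge c$ for all $\sigma$ and $\Lambda$.
\end{enumerate}
If $m$ is continuous, in particular in a Brownian filtration, they are equivalent to $\Ap\infty$.
\end{theorem}

Statement (iii) is a BMO condition in $\mathbb G$. The use of such conditions at random times goes back to Yor \cite{Yor}, and their necessity is the basis of the negative result in \cite{Nik}. For changes of measure, see \cite{Kaz}. The main new assertion of the theorem is the equivalence with $\Ap\infty$.

\begin{proof}
Given $\sigma$ and $a>0$, put
\begin{equation}\label{X}
R_a=\inf\{t\ge\sigma:V(\sigma,t]\ge a\},\qquad X=\int\one_{(\sigma,R_a]}\one_{\{G_->0\}}\,G_-^{-1}\dd m^c .
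\end{equation}
Then $\br X=V(\sigma,\cdot\,]\wedge a$ after $\sigma$, and \eqref{JY} reads $X^\tau=\widehat X+\br X^\tau$.

\emph{Step 1: (ii) implies (iii).} Suppose that the right inequality in \eqref{BDG} holds. Apply it to $\one_\Lambda X$, and apply the ordinary BDG inequality to $\widehat X$. This gives
\[
a^p\,\PP_\Lambda(V(\sigma,\tau]\ge a)\le\E_\Lambda|X_\tau-\widehat X_\tau|^p\le C'a^{p/2}.
\]
So (iii) holds for large $a$.

Suppose instead that the left inequality holds. Let $M=\one_\Lambda\int H\dd X$, where $H$ starts at $1$, changes to $-1$ when $M$ reaches $1$, changes back when $M$ reaches $-1$, and so on. Then $H=-\operatorname{sgn}M$ on $\{|M|>1\}$. Hence $H\sinh M+\frac12\cosh M\le2$ everywhere. By It\^o's formula in $\mathbb G$, the process $\cosh M+2(a-\br X)$, stopped at $\tau$, is a positive supermartingale. So $\PP_\Lambda(M_\tau^*>y)\le(1+2a)/\cosh y$, and
\[
a^{p/2}\,\PP_\Lambda(V(\sigma,\tau]\ge a)\le C\,\E_\Lambda(M_\tau^*)^p\le C'\log^p(2+a).
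\]
Again (iii) holds for large $a$.

\emph{Step 2: (iii) implies (i).} Applying (iii) successively at $\sigma,R_a,R_{2a},\dots$ gives $\PP_\Lambda(V(\sigma,\tau]\ge ka)\le(1-c)^k$. Hence $\E_\Lambda V(\sigma,\tau]\le a/c$. We now use Burkholder's good-$\lambda$ method \cite{Bur}. By stopping, we may assume that $M$ and $\br M$ are bounded. Let $(Y,Z)$ be either $(M^*,\br M^{1/2})$ or $(\br M^{1/2},M^*)$. Put
\[
\sigma=\inf\{t:Y_t>\lambda\},\qquad\rho=\inf\{t:Z_t>\varepsilon\lambda\},\qquad N=M^\rho-M^{\sigma\wedge\rho}.
\]
Then $\{\tau>\sigma\}=\{Y_\tau>\lambda\}$.

In the first case $\br N\le\varepsilon^2\lambda^2$. By \eqref{JY} and the Kunita--Watanabe inequality, $N_\tau^*\le\widehat N_\tau^*+\varepsilon\lambda V(\sigma,\tau]^{1/2}$. So $\E_\Omega(N_\tau^*)^2\le C\varepsilon^2\lambda^2$.

In the second case $|N|\le2\varepsilon\lambda$. Insert \eqref{JY} in $\br N=N^2-2\int N\dd N$ to get
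\[
\E_\Omega\br N_\tau\le4\varepsilon^2\lambda^2+4\varepsilon\lambda\,(\E_\Omega\br N_\tau)^{1/2}(a/c)^{1/2}.
\]
So $\E_\Omega\br N_\tau\le C\varepsilon^2\lambda^2$.

In both cases Markov's inequality yields $\PP(Y_\tau>2\lambda,\ Z_\tau\le\varepsilon\lambda)\le C\varepsilon^2\,\PP(Y_\tau>\lambda)$. Integration against $p\lambda^{p-1}\dd\lambda$ gives $(2^{-p}-C\varepsilon^2)\E Y_\tau^p\le\varepsilon^{-p}\E Z_\tau^p$. For small $\varepsilon$ this is (i). Trivially (i) implies (ii).

\emph{Step 3: continuous $m$.} If $\Ap\infty$ holds, Theorems \ref{T2} and \ref{T1} give the right inequality in \eqref{BDG} for some $p>1$ and bounded $M$. By stopping, (ii) follows.

Conversely, assume (iii) and put $D=A_{R_a}-A_\sigma\le w_\sigma$. On $\{\tau>\sigma,\ V(\sigma,\tau]<a\}$ we have $\tau<R_a$. Hence $\E[D\mid\F_\sigma]\ge cG_\sigma$. After $\sigma$, the continuous martingale $Y=m^{R_a}-A_\sigma$ dominates both $G^{R_a}$ and $A^{R_a}-A_\sigma$. Thus $\mathrm d\br Y=G_-^2\dd\br X\le Y^2\dd\br X$, and $Y^2e^{-\br X}$ is a supermartingale. Since $Y_\sigma=G_\sigma$, we obtain $\E[D^2\mid\F_\sigma]\le e^aG_\sigma^2$. The Paley--Zygmund inequality gives
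\[
\PP(D\ge cG_\sigma/2\mid\F_\sigma)\ge c^2e^{-a}/4,
\]
and $\Ap\infty$ follows.
\end{proof}

\begin{example}[every critical exponent occurs]
Let $\mathbb F$ be the filtration of a real Brownian motion $W$. Put $S_0=0$ and $S_k=\inf\{t>S_{k-1}:|W_t-W_{S_{k-1}}|=\ell\}$, and think of these as rebalancing dates. A shock arrives at an independent exponential time of rate $\lambda$. Let $\tau$ be the last date $S_k$, $k\ge1$, before the shock, or $S_1$ if there is none.

Put $\varphi=\E e^{-\lambda S_1}$. The process $A$ jumps by at least $1-\varphi$ at $S_1$, and by $(1-\varphi)e^{-\lambda S_k}$ at $S_k$ for $k\ge2$. On $\{S_{k-1}\le\sigma<S_k\}$ with $k\ge2$, we therefore have
\[
0<G_\sigma\le e^{-\lambda\sigma},\qquad w_\sigma=(1-\varphi)e^{-\lambda S_k}Z_k,
\]
where $1\le Z_k<\infty$ is independent of $\F_{S_k}$. Hence $\Ap p$ holds exactly when $\E e^{s\lambda S_1}<\infty$, that is, when $s\lambda<\pi^2/(8\ell^2)$. So the BDG inequalities hold at $\tau$ for all $p>0$, while Doob's inequality holds if and only if
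\[
p>1+8\lambda\ell^2/\pi^2 .
\]
\end{example}

\section{Solvability and the Efficient Frontier}

Assumption \ref{market} is in force throughout this section. Let $J(\sigma)$ be the first switching time of $\alpha$ strictly after $\sigma$.

\begin{theorem}\label{T4}
The following statements are equivalent, and their validity does not depend on $r$, $B$ or $\Sigma$.
\begin{enumerate}
\item[\rm(i)] For every $x_0$ and every $\xi\in L^2(\Omega,\mathcal A,\PP)$, exactly one admissible portfolio minimizes $\E(x_\tau-\xi)^2$.
\item[\rm(ii)] There is a constant $C$ such that $\E[\int_0^\tau|\pi|^2\dd t+(x_\tau^*)^2]\le C\,\E x_\tau^2$ for all admissible portfolios with $x_0=0$.
\end{enumerate}
They hold if, for some $K$ and all stopping times $\sigma$,
\begin{equation}\label{frozen}
G_\sigma\,\E\big[w_\sigma^{-1}\one_{\{J(\sigma)>T\}}\mid\F_\sigma\big]\le K\quad\text{on }\{G_\sigma>0\},
\end{equation}
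where $\infty\cdot0=0$. If $\tG\le\kappa G_-$ for a constant $\kappa$, then \eqref{frozen} is also necessary. In particular, with a single regime, {\rm(i)} and {\rm(ii)} are equivalent to $\Ap2$.
\end{theorem}

Put $\theta=\Sigma^{-1}B$, $y=e^{-\int_0^\cdot r\dd t}x$ and $u=e^{-\int_0^\cdot r\dd t}\Sigma^{\rm T}\pi$. Then
\begin{equation}\label{y}
\mathrm dy=u^{\rm T}(\mathrm dW+\theta\dd t).
\end{equation}
Statement (ii) is equivalent to the same inequality for $(y,u)$. For a stopping time $\sigma$ write $\|Z\|_\sigma^2=\E[Z^2\one_{\{\tau>\sigma\}}]$. A \emph{test process} from $\sigma$ is a solution of \eqref{y} after $\sigma$ with $y_\sigma\in L^2(\F_\sigma)$ and with $\int_\sigma^T|u|^2\dd t$ bounded. We consider the condition
\[
\St\theta\qquad\|y_\sigma\|_\sigma^2\le C\,\|y_\tau\|_\sigma^2\quad\text{for all $\sigma$ and all test processes from $\sigma$},
\]
where $C\ge1$. Multiplying by indicators shows that it is equivalent to its $\F_\sigma$-conditional form. By stopping and dominated convergence, it extends to all solutions whose supremum on $[\sigma,\tau]$ is square integrable.

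The first half of the next lemma is a version, for the stopped market, of the closedness criterion in \cite{DMSSS}. We prove it directly, since no martingale measure is assumed to exist.

\begin{lemma}\label{L4}
Statement {\rm(ii)} of Theorem \ref{T4} is equivalent to $\St\theta$. If $\St\theta$ holds for one bounded predictable $\theta$, then it holds for all of them.
\end{lemma}

\begin{proof}
Assume (ii). Apply the construction \eqref{sign} to a test process with bounded $y_\sigma$, using the first coordinate of $W+\int\theta\dd t$ to create the sign. This produces admissible processes that start from $0$. The same passage to the limit gives $\St\theta$, and general $y_\sigma$ follow by approximation. From now on assume $\St\theta$.

\emph{Step 1: the BDG inequalities hold at $\tau$.} In this filtration every continuous local martingale is a Brownian integral. So the process in \eqref{X} is $X=\int\nu^{\rm T}\dd W$ with $\int|\nu|^2\dd t\le a$. Take $y_\sigma=\one_\Lambda$ and $u=-\one_\Lambda\nu/a$. Under $\PP_\Lambda$,
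\[
y_\tau=1-\frac{\br X_\tau}a-\frac1a\Big(\widehat X_\tau+\int_\sigma^\tau\nu^{\rm T}\theta\dd t\Big).
\]
Hence $C^{-1/2}\le\PP_\Lambda(V(\sigma,\tau]<a)^{1/2}+(1+\|\theta\|_\infty\sqrt T)a^{-1/2}$. For large $a$ this is statement (iii) of Theorem \ref{T3}.

\emph{Step 2: the maximum.} Let $y$ be a test process from $0$ with $y_0=0$, and put $S=y^*$. For $\lambda>0$ let $\sigma=\inf\{t:|y_t|>\lambda\}$, so that $\{\tau>\sigma\}=\{S_\tau>\lambda\}$. Put $n=12C$ and $\phi(v)=(1-n^{-1}\log(v/\lambda))^+$ for $v\ge\lambda$. We use a transform of Az\'ema--Yor type \cite{AY}:
\[
y'_t=y_\sigma+\int_\sigma^t\phi(S)\dd y=y_t\phi(S_t)-\int_\sigma^ty\dd\phi(S).
\]
This is a test process from $\sigma$. Since $|y|\le S$, on $\{S_\tau>\lambda\}$ we have
\[
|y'_\tau|\le|y_\tau|\one_{\{S_\tau<e^n\lambda\}}+(S_\tau\wedge e^n\lambda)/n .
\]
Condition $\St\theta$ gives $\lambda^2\PP(S_\tau>\lambda)\le C\,\E[|y'_\tau|^2\one_{\{S_\tau>\lambda\}}]$. Integration against $\mathrm d\lambda/\lambda$ yields
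\[
\tfrac12\E S_\tau^2\le2Cn\,\E y_\tau^2+2C(n+\tfrac12)n^{-2}\,\E S_\tau^2 .
\]
The last coefficient is at most $\frac14$, so $\E S_\tau^2\le96C^2\,\E y_\tau^2$.

\emph{Step 3: the portfolio.} Put $Q=\int_0^\tau|u|^2\dd t$. By It\^o's formula,
\[
Q=y_\tau^2-2\int_0^\tau yu^{\rm T}\dd W-2\int_0^\tau yu^{\rm T}\theta\dd t .
\]
Step 1, with exponent $1$ in \eqref{BDG}, gives $\E Q\le\E S_\tau^2+C'\,\E[S_\tau Q^{1/2}]$. Hence $\E Q\le C''\E S_\tau^2$. This proves (ii) for test processes. It extends to admissible portfolios by stopping.

\emph{Step 4: changing $\theta$.} Write $\|u\|^2=\E\int_\sigma^\tau|u|^2\dd t$. Apply (ii) to $y-y_\sigma$ and combine it with $\St\theta$. We get a constant $C_1\ge1$ such that every test process from $\sigma$ satisfies
\[
\|y_\sigma\|_\sigma+\|u\|\le C_1\|y_\tau\|_\sigma .
\]
Let $\bar y$ have the same initial value and integrand as $y$, with $\bar\theta$ in place of $\theta$. Choose $h>0$ with $C_1\|\theta-\bar\theta\|_\infty\sqrt h\le1$. If $u$ vanishes after $\sigma+h$, then $C_1\|y_\tau-\bar y_\tau\|_\sigma\le\|u\|$, and so $\|\bar y_\sigma\|_\sigma\le C_1\|\bar y_\tau\|_\sigma$. For general $u$, apply this on each interval $[\sigma+jh,\sigma+(j+1)h]$. It gives
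\[
\|\bar y_{\tau\wedge(\sigma+jh)}\|_\sigma\le C_1\|\bar y_{\tau\wedge(\sigma+(j+1)h)}\|_\sigma .
\]
After $\lceil T/h\rceil$ steps we obtain $\St{\bar\theta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
\emph{Step 1: (i) is equivalent to (ii).} Give the admissible portfolios the norm whose square is the left side of (ii). This space is complete. Indeed, convergence of portfolios in $L^2(G\dd t\dd\PP)$ implies uniform convergence of wealth in probability on each $[0,\zeta_k]$, hence on $[0,\tau]$, and Fatou's lemma applies. With $x_0=0$, the map $\pi\mapsto x_\tau$ is a bounded operator into $L^2$. Statement (i) says exactly that it is injective with closed range. By the open mapping theorem this is (ii). By Lemma \ref{L4}, both are equivalent to $\St0$, which does not involve the market coefficients.

\emph{Step 2: freezing the regime.} Fix $\sigma\le T$ and put $J=J(\sigma)$. Let $q$ be the rate of leaving the state $\alpha_\sigma$, let $\bar q$ be the largest such rate, and put $L=e^{\bar qT}$. Define $\PP^\circ$ on $\F_T$ by the density $e^{q(T-\sigma)}\one_{\{J>T\}}$. Then $\PP^\circ=\PP$ on $\F_\sigma$. For stopping times $\sigma\le\rho\le T$ and $\F_T$-measurable $Z\ge0$, Bayes' formula gives
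\begin{equation}\label{bayes}
\E[Z\one_{\{J(\rho)>T\}}\mid\F_\rho]\le\E^\circ[Z\mid\F_\rho]\le L\,\E[Z\one_{\{J(\rho)>T\}}\mid\F_\rho]\qquad\PP^\circ\text{-a.s.}
\end{equation}

The density process has finite variation, so $W$ remains a Brownian motion under $\PP^\circ$. Up to $\PP^\circ$-null sets, $\F_T$ is generated by $\F_\sigma$ and the increments of $W$ on $[\sigma,T]$. By It\^o's representation theorem, every bounded $\PP^\circ$-martingale on $[\sigma,T]$ therefore has a version $M_\sigma+\int_\sigma^\cdot u^{\rm T}\dd W$ that is a bounded martingale under $\PP$ as well. In particular, all $\PP^\circ$-martingales are continuous on $[\sigma,T]$.

The potential $G^\circ_\rho=\E^\circ[w_\rho\mid\F_\rho]$ satisfies $G^\circ\le LG$. By Remark \ref{general}, the conditions $\Ap2$ and $\Sp2$ are equivalent for the process $A$ on $[\sigma,T]$ under $\PP^\circ$. The resulting constants do not depend on $\sigma$.

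\emph{Step 3: sufficiency.} By \eqref{bayes}, condition \eqref{frozen} gives $\Ap2$ under $\PP^\circ$ with constant $L^2K$. By Jensen's inequality it also gives $G_\sigma\le LKG_\sigma^\circ$. For a bounded Brownian integral $M$ started at $\sigma$, we conclude that
\[
G_\sigma M_\sigma^2\le C\,\E^\circ\Big[\int_{(\sigma,T]}M^2\dd A\Bigm|\F_\sigma\Big]\le CL\,\E\big[M_\tau^2\one_{\{\tau>\sigma\}}\mid\F_\sigma\big].
\]
By truncation and stopping, $\St0$ follows.

\emph{Step 4: necessity.} Assume $\St0$ and $\tG\le\kappa G_-$. Let $M$ be as in Step 3 and let $\Lambda\in\F_\sigma$. Put
\[
\psi(t)=\E\big[\one_{\Lambda\cap\{\sigma+t<J\}}M_{\sigma+t}^2G_{\sigma+t}\big],\qquad I=\E\Big[\one_\Lambda\int_{(\sigma,J)}M^2\dd A\Big].
\]
Apply $\St0$ at time $\sigma+t$ to $\one_{\Lambda\cap\{\sigma+t<J\}}M^J$. Since $M^2G_-$ is predictable and $J$ has intensity at most $\bar q$,
\[
\psi(t)\le CI+C\,\E\big[\one_{\Lambda\cap\{\sigma+t<J\}}M_J^2\tG_J\big]\le CI+C\kappa\bar q\int_t^T\psi(v)\dd v .
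\]
By Gronwall's lemma, $\psi(0)\le Ce^{C\kappa\bar qT}I$. For $\sigma\le t\le T$ we have $\one_{\{t<J\}}\le L\,\PP(J>T\mid\F_t)$. Optional projection now gives
\begin{equation}\label{frozenS}
G_\sigma M_\sigma^2\le C'\,\E\Big[\one_{\{J(\sigma)>T\}}\int_{(\sigma,T]}M^2\dd A\Bigm|\F_\sigma\Big].
\end{equation}
This holds at every stopping time. With \eqref{bayes} and $G^\circ\le LG$, it gives $\Sp2$ under $\PP^\circ$, and hence $\Ap2$ under $\PP^\circ$. The choice $M=1$ in \eqref{frozenS} gives $G_\sigma\le C'G_\sigma^\circ$. These two facts and \eqref{bayes} imply \eqref{frozen}.

With a single regime, $m$ is continuous, so $\tG=G_-$, and \eqref{frozen} is $\Ap2$.
\end{proof}

\begin{remark}
The third assumption of \cite{CLW} implies $\PP(\tau=T\mid\F_T)\ge\varepsilon$. Then $w_\sigma\ge\varepsilon$ on $\{\sigma<T\}$, and \eqref{frozen} holds with $K=1/\varepsilon$. So the other two assumptions are not needed for solvability. Condition \eqref{frozen} also holds, with $K=1$, for every pseudo-stopping time, even if exit before $T$ is certain.
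\end{remark}

The frontier now follows by the usual projection argument. Let $\mathcal K\subset L^2$ be the set of values $x_\tau$ attainable from $x_0=0$, and let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$. Put
\[
R=e^{\int_0^\tau r\dd t},\qquad a=\E[\Pi1],\qquad b=\E[\Pi R],\qquad c=\E[(\Pi R)^2].
\]

\begin{corollary}[efficient frontier]
Suppose that the equivalent statements of Theorem \ref{T4} hold, for instance that \eqref{frozen} holds. Then $0<a\le1$. If $a=1$, only the mean $z=bx_0$ is feasible. If $a<1$, then for every $z$ there is a unique efficient portfolio, and its wealth satisfies
\[
x_\tau=x_0\Pi R+\frac{z-bx_0}{1-a}(1-\Pi1),\qquad
\operatorname{Var}x_\tau=\frac a{1-a}\Big(z-\frac bax_0\Big)^2+\Big(c-\frac{b^2}a\Big)x_0^2 .
\]
\end{corollary}

\begin{proof}
The space $\mathcal K$ is closed, and $a=\E[(\Pi1)^2]\le1$. Suppose that $a=0$. Then $1\in\mathcal K$, so some discounted wealth $y$ has $y_0=0$ and $y_\tau\ge2\varepsilon$ for a constant $\varepsilon>0$. The process $\varepsilon-y$, stopped at its first zero, starts at $\varepsilon$ and vanishes at $\tau$. This contradicts $\St\theta$.

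The attainable values of $x_\tau$ are $x_0\Pi R+k$ with $k\in\mathcal K$, and each comes from exactly one portfolio. Such a value has mean $bx_0+\E[k(1-\Pi1)]$ and second moment $cx_0^2+\E k^2$. Since $1-\Pi1\in\mathcal K$ and $\E[(1-\Pi1)^2]=1-a$, the claims follow from the Cauchy--Schwarz inequality.
\end{proof}

\section{Conclusion}

In a Brownian filtration, the validity of the martingale inequalities at a random time is decided by the tails of its dual optional projection. Doob's and Burkholder's inequalities correspond to $\Ap p$, the BDG inequalities to $\Ap\infty$, and, for bounded exit times and coefficients, unique solvability of the quadratic portfolio problems to $\Ap2$. Unlike the case of weights, the dependence of the Doob constant on the characteristic is exponential. In filtrations with jumps that support a Brownian motion, $\Hp$ takes the place of $\Ap p$.

Two questions are not settled here. Theorem \ref{T3} characterizes the BDG inequalities for continuous local martingales only. For martingales with jumps, Theorem \ref{T1} gives a sufficient condition. Also, with several regimes, we have proved that \eqref{frozen} is necessary only when $\tG\le\kappa G_-$.

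\begin{thebibliography}{99}\small

\bibitem{AY} J. Az\'ema and M. Yor, Une solution simple au probl\`eme de Skorokhod, \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Math. 721, Springer, 1979, 90--115.

\bibitem{Bal} A. Balsubramani, Information on trajectories: martingales and random times, arXiv:2608.20337.

\bibitem{BJY} M. T. Barlow, S. D. Jacka and M. Yor, Inequalities for a pair of processes stopped at a random time, \emph{Proc. London Math. Soc.} 52 (1986), 142--172.

\bibitem{Buc} S. M. Buckley, Estimates for operator norms on weighted spaces and reverse Jensen inequalities, \emph{Trans. Amer. Math. Soc.} 340 (1993), 253--272.

\bibitem{Bur} D. L. Burkholder, Distribution function inequalities for martingales, \emph{Ann. Probab.} 1 (1973), 19--42.

\bibitem{CC} A. \v Cern\'y and C. Czichowsky, The law of one price in quadratic hedging and mean-variance portfolio selection, arXiv:2210.15613.

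\bibitem{CLW} T. Chen, R. Liu and Z. Wu, Continuous-time mean-variance portfolio selection under non-Markovian regime-switching model with random horizon, arXiv:2205.06434.

\bibitem{CKS} T. Choulli, L. Krawczyk and C. Stricker, $\mathcal E$-martingales and their applications in mathematical finance, \emph{Ann. Probab.} 26 (1998), 853--876.

\bibitem{DMSSS} F. Delbaen, P. Monat, W. Schachermayer, M. Schweizer and C. Stricker, Weighted norm inequalities and hedging in incomplete markets, \emph{Finance Stoch.} 1 (1997), 181--227.

\bibitem{DP} K. Domelevo and S. Petermichl, Continuous-time sparse domination, arXiv:1607.06319.

\bibitem{IK} M. Izumisawa and N. Kazamaki, Weighted norm inequalities for martingales, \emph{T\^ohoku Math. J.} 29 (1977), 115--124.

\bibitem{Jeu} T. Jeulin, \emph{Semi-martingales et grossissement d'une filtration}, Lecture Notes in Math. 833, Springer, 1980.

\bibitem{Kaz} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.

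\bibitem{KLN} I. Kharroubi, T. Lim and A. Ngoupeyou, Mean-variance hedging on uncertain time horizon in a market with a jump, arXiv:1206.3693.

\bibitem{Lac} M. T. Lacey, An elementary proof of the $A_2$ bound, \emph{Israel J. Math.} 217 (2017), 181--195.

\bibitem{LWY} S. Lv, Z. Wu and Z. Yu, Continuous-time mean-variance portfolio selection with random horizon in an incomplete market, \emph{Automatica} 69 (2016), 176--180.

\bibitem{Muc} B. Muckenhoupt, Weighted norm inequalities for the Hardy maximal function, \emph{Trans. Amer. Math. Soc.} 165 (1972), 207--226.

\bibitem{Nik} A. Nikeghbali, How badly are the Burkholder--Davis--Gundy inequalities affected by arbitrary random times?, \emph{Statist. Probab. Lett.} 78 (2008); arXiv:math/0505483.

\bibitem{NY} A. Nikeghbali and M. Yor, A definition and some characteristic properties of pseudo-stopping times, \emph{Ann. Probab.} 33 (2005), 1804--1824.

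\bibitem{Sio} P. Siorpaes, Applications of pathwise Burkholder--Davis--Gundy inequalities, arXiv:1507.01302.

\bibitem{TTV} C. Thiele, S. Treil and A. Volberg, Weighted martingale multipliers in the non-homogeneous setting and outer measure spaces, \emph{Adv. Math.} 285 (2015), 1155--1188.

\bibitem{Yor} M. Yor, In\'egalit\'es de martingales continues arr\^et\'ees \`a un temps quelconque (two parts), in \emph{Grossissements de filtrations: exemples et applications}, Lecture Notes in Math. 1118, Springer, 1985, 110--146 and 147--171.

\bibitem{Yu} Z. Yu, Continuous-time mean-variance portfolio selection with random horizon, \emph{Appl. Math. Optim.} 68 (2013), 333--359.

\end{thebibliography}

\end{document}
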